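\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Weighted Envy-free Allocation with Subsidy:\\ A Short Proof of the Subsidy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subsidies that make an allocation of indivisible items weighted envy-free. For additive valuations with item values at most one, Aziz et al.\ (2024) gave polynomial time algorithms that pay each of $n$ agents at most $1$ when the valuations are identical, at most $\rho$ when they are binary, and at most $(n-1)\rho+1$ when the items are identical. Here $\rho$ is the ratio of the largest weight to the smallest. We derive all three theorems from one short lemma about a sale in which agents earn money at rates equal to their weights. The subsidies are explicit, and no characterization of envy-freeability is needed. We also show that the third bound is tight for $n\ge2$ and irrational $\rho$.
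\end{abstract}

\section{Introduction}

When indivisible items are shared among agents, envy may be unavoidable unless some money is added. It is then natural to ask how much money is needed. For equal entitlements and additive valuations with item values at most one, a unit of money per agent is enough~\citep{Brustle}.

\citet{Aziz} studied this question for weighted entitlements. Their central result is the collection of subsidy bounds in their Table~1, and its substantial entries are the three upper bounds that do not depend on the number of items (their Theorems~6, 8 and~11). Each is proved with its own algorithm and its own induction. The induction controls path lengths in a weighted envy-graph, and a characterization of envy-freeable allocations then converts path lengths into subsidies.

We let the money determine the allocation instead. Agents earn cash at rates equal to their weights and spend it on items. An agent stops earning once no chain of purchases connects her to an unsold item. The subsidies can be read off when the sale ends.

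\paragraph{Contributions}
We prove the three upper bounds, with their running time and efficiency guarantees, from one algorithm and one lemma (Lemma~\ref{lem:sale}). The proof uses no outside result.
\begin{enumerate}
\item For identical additive valuations, the unspent cash is itself the subsidy.
\item For binary additive valuations, the stopping times order the agents so that envy can be checked one pair at a time. This replaces the induction over newly created positive paths in \citep[Lemma~3]{Aziz} and the decomposition of longest paths in \citep[Theorem~8]{Aziz}.
\item For additive valuations with identical items, we let the agents start earning at different times. This replaces the cycle decomposition in \citep[Lemma~4]{Aziz} and the induction in \citep[Theorem~11]{Aziz}.
\end{enumerate}
For completeness, we also prove the other entries of the table; see Table~\ref{tbl:results}. These use the constructions of \citet{Aziz}. We extend one of them to close the gap for identical items when the weight ratio is irrational. We do not shorten their characterization \citep[Theorem~1]{Aziz}, whose proof is already brief; we remove the need for it.

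\begin{table}[t]
\caption{Worst-case subsidy per agent, for $n$ agents, $m$ items, weight ratio $\rho>1$, and $v_i(A)\le |A|$. Lower bounds hold up to an arbitrarily small $\varepsilon$. The bound marked $*$ assumes non-zero social welfare. The first term of the bound marked $\dagger$ assumes non-wastefulness and even $m$. Only the bound for irrational $\rho$ is not in \citep{Aziz}.}
\label{tbl:results}
\begin{center}
\small
\begin{tabular}{lll}
Valuation & Lower bound & Upper bound\\
\hline
Identical additive & $1$ [Prop~\ref{prop:lower}] & $1$ [Thm~\ref{thm:identical}]\\
Binary additive & $\rho$ [Prop~\ref{prop:lower}] & $\rho$ [Thm~\ref{thm:binary}]\\
Additive, & $(n-1)\rho$; for irrational $\rho$, & $(n-1)\rho+1$\\
\quad identical items & \quad $(n-1)\rho+1$ [Thm~\ref{thm:lower}] & \quad [Thm~\ref{thm:items}]\\
\hline
Additive & $(n-1)\rho$ [Thm~\ref{thm:lower}] & $m\rho$ [Prop~\ref{prop:general}]\\
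Matroidal & $\max\{\frac m2(\rho-1),\rho\}^\dagger$ [Prop~\ref{prop:lower}] & $m\rho$ [Prop~\ref{prop:general}]\\
General/super-modular & $m\rho^{\,*}$ [Prop~\ref{prop:lower}] & $m\rho$ [Prop~\ref{prop:general}]\\
\hline
\end{tabular}
\end{center}
\end{table}

\textbf{Organisation.} Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and notation. Section~\ref{sec:sale} analyzes the sale, Section~\ref{sec:domains} derives the bounds, and Section~\ref{sec:conclusions} concludes. The lower bounds are verified in the Appendix.

\section{Related Work}
\label{sec:related}

\subsection{Envy-free allocation with money}
The method of reading subsidies from longest paths in an envy-graph was developed for bundles of items by \citet{HS}, and was used by \citet{Brustle}. It was carried over to weighted agents by \citet{Aziz} and by \citet{KGS}, whose papers were later combined~\citep{Merged}. The last two papers keep the envy-graph framework and treat the valuation classes separately. For binary valuations, they adapt the General Yankee Swap algorithm of \citet{VZ}. Our payment formula for identical items is a discrete form of the standard formula for single-parameter agents~\citep{Myerson}.

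\subsection{Fair allocation with entitlements}
Our rule for moving items is not new. On binary instances with equal starting times, it is essentially General Yankee Swap with the weighted harmonic priority $w_i/(v_i(X_i)+1)$ \citep{VZ,Montanari}. Its transfer paths also correspond to the positive paths of \citep{Aziz}. Letting participants accumulate money at a steady rate is a familiar way to describe Phragm\'en's election rule and D'Hondt apportionment (see \citep{Janson}). What we add is the derivation of subsidies from stopping times, and the use of staggered starts.

\section{Model}
\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a set of $m$ items. Agent $i$ has a weight $w_i>0$ and a monotone valuation $v_i$ with $0\le v_i(A)\le|A|$ for all $A\subseteq M$. Only ratios of weights matter, so we do not normalize them. We write $\rho=w_{max}/w_{min}$ and $x^+=\max\{x,0\}$.

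Valuations are \emph{additive} if $v_i(A)=\sum_{g\in A}v_i(g)$ for all $i$ and $A$. Additive valuations are \emph{identical} if all $v_i$ coincide, and \emph{binary} if every $v_i(g)$ is $0$ or $1$.

An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. It is \emph{non-wasteful} if no item can be moved so that the receiver gains and the giver loses nothing. It has \emph{non-zero social welfare} if some $v_i(X_i)$ is positive, or if no allocation achieves this. For additive valuations, giving each item to an agent who values it most maximizes $\sum_i v_i(X_i)$. Such an allocation is Pareto efficient, and hence has both properties.

An \emph{outcome} $(X,p)$ consists of an allocation and subsidies $p_1,\dots,p_n\ge0$. It is \emph{weighted envy-free} if
\begin{equation}\label{eq:wef}
\frac{v_i(X_i)+p_i}{w_i}\ \ge\ \frac{v_i(X_j)+p_j}{w_j}\qquad\text{for all }i,j\in N.
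\end{equation}

\section{A Sale Procedure and its Properties}
\label{sec:sale}

In this section, the valuations are identical additive or binary additive. Agent $i$ \emph{likes} item $g$ if $v_i(g)>0$. Items that nobody likes can be handed out arbitrarily at the end, so we assume there are none. All agents who like an item give it the same value, which we call its \emph{price}.

A shop, labelled $0$, holds the set $X_0$ of unsold items. Draw an edge from $i\in N$ to $j\in N\cup\{0\}$ whenever $i$ likes an item currently in $X_j$. An agent is \emph{active} if she has a path to the shop.

\begin{algorithm}
\caption{The sale}\label{alg:sale}
\begin{algorithmic}[1]
\REQUIRE Starting times $s_1,\dots,s_n\ge0$. Initially $X_0=M$, nobody has cash, and a clock shows $0$.
\WHILE{$X_0\neq\emptyset$}
\STATE Run the clock until some active agent $u$ has one unit of cash (this may take no time). Each active agent $i$ earns at rate $w_i$ once the clock has reached $s_i$.
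\STATE Take a shortest path from $u$ to the shop. Simultaneously for all its edges $(i,j)$, agent $i$ buys from $j$ one item that she likes, at its price.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

While an item is unsold, anyone who likes it is active, so the next round can be carried out. Each round takes one item from the shop. There are thus $m$ rounds, each needing a breadth-first search and the minimum of $s_i+(v_i(X_i)+1)/w_i$ over the active agents, which is the next clock reading. Hence the sale runs in polynomial time. Agents hold only items they like, so the final allocation is Pareto efficient and non-wasteful.

\begin{lemma}\label{lem:sale}
For identical additive or binary additive valuations, let $X$ be the output of Algorithm~\ref{alg:sale}, and let $t_i\ge0$ be the time at which agent $i$ is first inactive. Then for all $i,j\in N$:
\begin{enumerate}
\item[(a)] $0\le w_i(t_i-s_i)^+-v_i(X_i)\le1$;
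\item[(b)] if $v_i(X_j)>0$, then $t_j\le t_i$.
\end{enumerate}
For identical valuations, all $t_i$ are equal.
\end{lemma}
\begin{proof}
Everyone is inactive once the shop is empty, so $t_i$ is defined. For identical valuations, everyone is active until then, which gives the last claim.

Every item liked by an inactive agent is held by an inactive agent, and inactive agents do not trade. Hence inactive agents stay inactive, and the items they like never move again. If $i$ likes an item that ends up with $j$, then $j$ therefore held it, and was inactive, when $i$ first was. This proves (b).

Each agent's cash stays in $[0,1]$. Indeed, the clock stops as soon as an active agent has $1$, and that agent then spends at most $1$. For binary valuations, each inner agent of the path receives $1$ and pays $1$. For identical valuations, the path has no inner agents. Trades do not change an agent's value plus cash, so at the end this sum equals her total earnings $w_i(t_i-s_i)^+$. The expression in (a) is thus her final cash.
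\end{proof}

\section{Restricted Domains}
\label{sec:domains}

\subsection{Identical additive valuation}

\begin{theorem}[{\citep[Theorem~6]{Aziz}}]\label{thm:identical}
For identical additive valuations, one can compute in polynomial time a weighted envy-free outcome $(X,p)$ such that $X$ is non-wasteful and $p_i\le1$ for all $i$.
\end{theorem}
\begin{proof}
Run the sale with all $s_i=0$, and let $t$ be the common stopping time. Set $p_i=w_it-v_i(X_i)$, which lies in $[0,1]$ by Lemma~\ref{lem:sale}(a). Both sides of \eqref{eq:wef} equal $t$.
\end{proof}

\subsection{Binary additive valuation}

Here an agent who stops very early may envy the cash of another agent. It suffices to keep paying her until time $1/w_{min}$.

\begin{theorem}[{\citep[Theorem~8 and Corollary~1]{Aziz}}]\label{thm:binary}
For binary additive valuations, one can compute in polynomial time a weighted envy-free outcome $(X,p)$ such that $X$ is non-wasteful and, for all $i$,
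\[
p_i\ \le\ \max\Bigl\{1,\ \frac{w_i}{w_{min}}-v_i(X_i)\Bigr\}\ \le\ \frac{w_i}{w_{min}}\ \le\ \rho .
\]
\end{theorem}
\begin{proof}
Run the sale with all $s_i=0$, and set
\[
T_i=\max\{t_i,\,1/w_{min}\},\qquad p_i=w_iT_i-v_i(X_i).
\]
By Lemma~\ref{lem:sale}(a), $p_i$ is non-negative and satisfies the stated bound. The left side of \eqref{eq:wef} equals $T_i$. If $v_i(X_j)=0$, the right side is $p_j/w_j\le1/w_{min}\le T_i$. Otherwise, the right side is at most $T_j$ because $v_i(X_j)\le|X_j|=v_j(X_j)$, and $T_j\le T_i$ by Lemma~\ref{lem:sale}(b).
\end{proof}

\subsection{Identical items}

Now suppose that $v_i(A)=v_i\cdot|A|$ for numbers $0\le v_1\le\dots\le v_n\le1$. For an allocation $X$, put $r_i=|X_i|/w_i$. As in \citep{Aziz}, we want these ratios to be non-decreasing and close together. Lemma~\ref{lem:sale}(a) confines $r_i$ to an interval of length $1/w_i$. We choose the starting times so that these intervals lie end to end.

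\begin{theorem}[{\citep[Theorem~11]{Aziz}}]\label{thm:items}
For additive valuations with identical items, and agents ordered as above, one can compute in polynomial time a weighted envy-free outcome with $p_i\le w_i\sum_{k=i}^n1/w_k\le(n-1)\rho+1$ for all $i$.
\end{theorem}
\begin{proof}
Let $s_i=\sum_{k>i}1/w_k$ for $0\le i\le n$. Run the sale with starting times $s_1,\dots,s_n$, as if everyone valued every item at $1$. Let $t$ be the common stopping time. Since $r_i\ge0$ and $s_{i-1}=s_i+1/w_i$, Lemma~\ref{lem:sale}(a) gives
\[
(t-s_{i-1})^+\ \le\ r_i\ \le\ (t-s_i)^+ .
\]
Hence $r_1\le\dots\le r_n\le t$ and $r_n-r_i\le s_{i-1}$. Set
\[
p_i=w_i\sum_{k=i}^{n-1}v_k\cdot(r_{k+1}-r_k).
\]
Then $0\le p_i\le w_i(r_n-r_i)\le w_is_{i-1}$, as required. Fix $i$. When $j$ is replaced by $j+1$, the right side of \eqref{eq:wef} changes by $(v_i-v_j)(r_{j+1}-r_j)$. This is non-negative for $j<i$ and non-positive for $j\ge i$, so the right side is largest at $j=i$.
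\end{proof}

This completes the proof of the three upper bounds. The bounds on the total subsidy that \citep{Merged} gives for these classes follow as well. Subtracting $w_i\min_j(p_j/w_j)$ from each $p_i$ preserves \eqref{eq:wef} and leaves some agent unpaid. The total is then at most $n-1$ in Theorem~\ref{thm:identical}, and at most $(\sum_iw_i)/w_{min}-1$ in Theorem~\ref{thm:binary}. In Theorem~\ref{thm:items} we already have $p_n=0$, so the total is at most $\sum_{i<n}w_i\sum_{k\ge i}1/w_k$.

The case $b=0$ of the next theorem is the lower bound of \citep[Theorem~10]{Aziz}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\rho>1$ and $\varepsilon>0$, and let $b\ge0$ be an integer. There is an instance with $n$ agents, weight ratio $\rho$, additive valuations and identical items in which every weighted envy-free outcome pays some agent at least
\[
(n-1)\rho+\bigl(b\rho-\lfloor b\rho\rfloor\bigr)-\varepsilon .
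\]
For $b=0$, it has $n(n-1)/2$ items. In particular, for irrational $\rho$ and an unrestricted number of items, the bound $(n-1)\rho+1$ cannot be lowered.
\end{theorem}

\subsection{Other valuations}

The remaining upper bounds in Table~\ref{tbl:results} use the allocations of \citep[Propositions~2 and~4]{Aziz}. Again the subsidies can be written down directly.

\begin{proposition}\label{prop:general}
For monotone valuations, there is a weighted envy-free outcome with non-zero social welfare and $p_i\le m\rho$ for all $i$. For additive valuations, such an outcome with a Pareto efficient allocation can be computed in polynomial time.
\end{proposition}
\begin{proof}
Give $M$ to an agent who values it most; in the additive case, do this item by item instead. Then $v_i(X_j)\le v_j(X_j)$ for all $i,j$. Let $t=m/w_{min}$ and $p_i=w_it-v_i(X_i)\in[0,m\rho]$. The left side of \eqref{eq:wef} equals $t$, and the right side is at most $t$.
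\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The three subsidy bounds of \citet{Aziz} that are independent of the number of items follow from two facts about one sale: nobody holds more than one unit of cash, and nobody likes an item held by an agent who stopped later. For the first fact, we used that the inner agents of a path break even. This can fail when items have different prices and agents like different items. The argument therefore does not narrow the large gaps in Table~\ref{tbl:results} for general additive and matroidal valuations.

\section*{Appendix}

Adding \eqref{eq:wef} for $(i,j)$ and for $(j,i)$ cancels the subsidies. Thus every weighted envy-free outcome satisfies
\begin{equation}\label{eq:pair}
\frac{v_i(X_i)-v_j(X_i)}{w_i}+\frac{v_j(X_j)-v_i(X_j)}{w_j}\ \ge\ 0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small $\delta>0$, choose weights $w_1=\rho$ and $1=w_2<\dots<w_n<1+\delta<\rho$, and values $1-\delta<v_1<\dots<v_n\le1$. Put $a_1=\lfloor b\rho\rfloor$ and $a_i=b+i-2$ for $i\ge2$. Then
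\[
\frac{a_i+1}{w_i}>\frac{a_{i+1}}{w_{i+1}}\qquad(1\le i<n).
\]
Take $m=\sum_ia_i+n-1$ items. This number is $n(n-1)/2$ when $b=0$.

In a weighted envy-free outcome, \eqref{eq:pair} reads $(v_i-v_j)(r_i-r_j)\ge0$, so $r_1\le\dots\le r_n$. Hence $|X_i|>a_i$ implies $|X_{i+1}|>a_{i+1}$. By the choice of $m$, the inequality $|X_i|>a_i$ holds for some agent but not for all. It therefore holds for agent $n$ and fails for agent $1$. Now \eqref{eq:wef} for the pair $(1,n)$ gives
\[
p_1\ \ge\ v_1\cdot\Bigl(\frac{\rho\,|X_n|}{w_n}-|X_1|\Bigr)\ \ge\ v_1\cdot\Bigl(\frac{\rho\,(b+n-1)}{w_n}-\lfloor b\rho\rfloor\Bigr).
\]
As $\delta\to0$, the last expression tends to $(n-1)\rho+b\rho-\lfloor b\rho\rfloor$. For irrational $\rho$, the fractional parts of the numbers $b\rho$ are dense in $[0,1]$, which gives the final claim.
\end{proof}

The following four examples are those of \citet{Aziz}. A valuation is \emph{matroidal} if it is the rank function of a matroid, and \emph{super-modular} if $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$ for all $A,B$.

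\begin{proposition}\label{prop:lower}
For each $\rho\ge1$, there are instances with weight ratio $\rho$ in which every weighted envy-free outcome pays some agent at least:
\begin{enumerate}
\item[(a)] $\rho$, for binary additive (hence matroidal) valuations;
\item[(b)] $\frac m2(\rho-1)$, for matroidal valuations and even $m$, if the allocation is non-wasteful;
\item[(c)] $(m-\varepsilon)\rho$, for super-modular valuations, $m\ge1$ and any $\varepsilon\in(0,1)$, if the allocation has non-zero social welfare.
\end{enumerate}
For identical additive valuations, there are also instances in which some agent must be paid at least $1$.
\end{proposition}
\begin{proof}
(a) Take weights $\rho,1,1$ and one item, liked only by agents $2$ and $3$. By \eqref{eq:pair}, agent $1$ cannot hold it, so suppose agent $2$ does. Then $p_1/\rho\ge p_3\ge1$.

(b) Take weights $\rho,1$ and $v_1(A)=v_2(A)=\min\{|A|,m/2\}$. Non-wastefulness forces $m/2$ items each, so $(m/2+p_1)/\rho\ge m/2$.

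(c) Let agent $1$ have weight $1$ and value $M$ at $m$. Let all other agents have weight $\rho$ and value $M$ at $m-\varepsilon$. Proper subsets are worth $0$ to everyone. Non-zero social welfare forces one agent to hold $M$, and by \eqref{eq:pair} it is agent $1$. Every other agent $i$ then needs $p_i/\rho\ge m-\varepsilon$.

For the last claim, take one item worth $1$ to everyone, and two agents of each weight that occurs (for example, weights $1,1,\rho,\rho$). An agent without the item who has the same weight as its holder needs a subsidy of at least $1$.
\end{proof}

\end{document}
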